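# Looking One Step Back: A Short Proof of Global Convergence under Broximal Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Gruntkowska, Li, Qian and Richtárik (2026) showed that the Ball Proximal Point Method (BPM) finds a global minimizer of any Broximal Aligned function in finitely many steps. Their proof uses a lemma excluding two-cycles and a nested case analysis of the steps on which the objective stays constant. We give a direct proof, with the same assumptions and constants, that has no auxiliary lemmas and no cases. It rests on one comparison: the previous iterate is feasible for the current subproblem, but is too far from the minimizer to solve it. The same comparison improves the three-step decrease in squared distance from $t^2/3$ to the optimal $t^2/2$. We also show that one clause of the original statement, the monotonicity of distances, must be restricted to the steps that its original proof covers.

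## 1. Introduction

Global guarantees are rare in non-convex optimization, where even basic problems are NP-hard (Murty & Kabadi, 1987). One way to obtain them is to give the algorithm a strong oracle, such as exact minimization over a ball, and ask which landscapes it can then traverse. Gruntkowska et al. (2026) answered this with *Broximal Alignment*, a geometric condition that tolerates spurious local minima, discontinuities and disconnected solution sets. This paper is about the proof of their convergence theorem.

### 1.1. Limitations of the Convex Argument

The problem of interest is
$$\min_{x\in\mathbb R^d} f(x),$$
with $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ proper and closed. Its set of minimizers $\mathcal X_f$ is assumed nonempty, and its optimal value is $f_\star$.

If $f$ is convex, minimizing it over a ball either solves the problem or moves the iterate by a full radius. Each such move lowers the squared distance to a solution by a fixed amount, so the method terminates (Gruntkowska et al., 2025). Without convexity, a step can be arbitrarily short and can leave $f$ unchanged. The existing analysis handles these plateaus by tracking where they occur along the trajectory. This leads us to ask:

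> *Can finite convergence be proved without examining the plateaus at all?*

### 1.2. Ball Proximal Point Method

Fix a radius $t>0$ and a symmetric positive definite matrix $\mathbf X$. Let $\langle x,y\rangle_{\mathbf X}:=x^\top\mathbf Xy$, let $\|\cdot\|_{\mathbf X}$ be the associated norm, and let $\mathcal B_{\mathbf X}(x,t)$ be the closed ball of radius $t$ around $x$. From $x_0\in\operatorname{dom}f$, BPM iterates
$$\boxed{\,x_{k+1}\in\operatorname{brox}_f^t(x_k)\,},\qquad \operatorname{brox}_f^t(x):=\operatorname*{arg\,min}_{z\in\mathcal B_{\mathbf X}(x,t)}f(z).$$
The iterates exist and stay in $\operatorname{dom}f$, since a closed function attains its minimum on a compact ball and the center is feasible.

Ties are treated as in Gruntkowska et al. (2026, Section 3.1): the method takes $x_{k+1}\ne x_k$ whenever $\operatorname{brox}_f^t(x_k)$ offers such a point. Those authors suggest taking a point farthest from $x_k$. Our upper bounds hold for every choice that moves.

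## 2. Contributions

▷ **A direct proof.** We prove the main theorem of Gruntkowska et al. (2026) from the definitions, without lemmas or case distinctions (Theorem 4.1).

▷ **The optimal three-step constant.** A two-line variation replaces $t^2/3$ by $t^2/2$, which cannot be improved (Theorem 5.1).

▷ **The range of monotonicity.** We show that the distance to the reference minimizer can grow on a step that lands on another minimizer (Example 1).

Section 3 reviews earlier work and the assumptions, Section 4 states the theorem and compares the two proofs, and Section 5 examines sharpness. The proofs are in the Appendix. The main one, in Appendix A, is independent of Section 5.

## 3. Ball Oracles Beyond Convexity

Repeated exact ball minimization was analyzed for convex objectives by Carmon et al. (2020, Appendix A). Gruntkowska et al. (2025) developed it into BPM and proved finite termination under convexity and under a relaxation called ball-convexity. Later work covers general norms (Gruntkowska & Richtárik, 2025), Hadamard manifolds (Babu et al., 2026), sharper convex rates (Richtárik & Li, 2026) and inexact convex subproblems (Abdikarimova et al., 2026). In a related non-convex direction, Chen et al. (2017) give conditions under which a point that is optimal in its own ball is globally optimal. The only proof of convergence under Broximal Alignment that we know of is the original one.

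The distance estimates involved are classical. Inequality (1) below has the form that defines a *cutter* in fixed point theory. Its reformulation as a decrease of squared distance, and the loss of a factor $m$ over $m$ composed steps, are standard there (Cegielski, 2012, Theorems 2.1.39 and 2.1.48). We derive what we need directly.

### 3.1. The Assumptions

Both assumptions and the definition are due to Gruntkowska et al. (2026).

**Assumption 3.1.** There is a point $x_\star\in\mathcal X_f$ with the following property. If $x\in\operatorname{dom}f$ and $\mathcal B_{\mathbf X}(x,t)\cap\mathcal X_f=\emptyset$, then
$$\langle x-u,\;x_\star-u\rangle_{\mathbf X}\le0\qquad\text{for all }u\in\operatorname{brox}_f^t(x).\tag{1}$$

**Assumption 3.2.** Every $x\in\operatorname{dom}f$ with $\operatorname{brox}_f^t(x)=\{x\}$ belongs to $\mathcal X_f$.

**Definition 3.1** (Broximal Aligned Functions). The class $\mathcal F^{\mathrm{BA}}_{\mathbf X}(t)$ consists of the proper, closed functions satisfying both assumptions.

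The only role of Assumption 3.2 is to ensure, together with the tie-breaking rule, that
$$x_k\notin\mathcal X_f\quad\Longrightarrow\quad x_{k+1}\ne x_k.\tag{2}$$

## 4. Convergence Theory

**Theorem 4.1** (Gruntkowska et al., 2026, Theorem 4.1). *Let $f\in\mathcal F^{\mathrm{BA}}_{\mathbf X}(t)$, let $x_\star$ be as in Assumption 3.1, and run BPM with radius $t$ from $x_0\in\operatorname{dom}f$.*

*(i) The iterate $x_{k+1}$ is optimal exactly when $\mathcal B_{\mathbf X}(x_k,t)\cap\mathcal X_f\neq\emptyset$.*

*(ii) If $\mathcal B_{\mathbf X}(x_k,t)\cap\mathcal X_f=\emptyset$, then $\|x_{k+1}-x_\star\|_{\mathbf X}<\|x_k-x_\star\|_{\mathbf X}$ and, for $k\ge2$,*
$$\|x_{k+1}-x_\star\|_{\mathbf X}^2\le\|x_{k-2}-x_\star\|_{\mathbf X}^2-\frac{t^2}{3}.$$

*(iii) We have $x_K\in\mathcal X_f$ whenever $\lfloor K/3\rfloor\ge\frac{3}{t^2}\|x_0-x_\star\|_{\mathbf X}^2$.*

**Remark 4.2.** The original wording of (ii) calls the distances non-increasing without restricting $k$, although its proof assumes that the ball misses $\mathcal X_f$. If the minimizer is unique, the unrestricted claim follows from (i) and (ii), because every remaining step lands on $x_\star$. In general it is false, as Example 1 shows. This is the only correction we make to the statement.

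The original proof first excludes two-cycles by adding two alignment inequalities (Lemma A.2 there). It then shows that iterates three steps apart are more than $t$ apart (Lemma A.4 there). For this it asks whether the first of the three steps is a plateau. If not, it asks whether the second step leaves the first ball, and if that also fails, it repeats the plateau argument one step later.

We keep the three-step separation and the way it is converted into a rate, but obtain it by looking one step back from $x_k$. Every solution of the subproblem at $x_k$ is at least as close to $x_\star$ as $x_k$ is. The feasible point $x_{k-1}$ is farther away, so it is not a solution. Thus $x_{k+1}$ strictly beats $x_{k-1}$, a best point of the ball around $x_{k-2}$, and must lie outside that ball.

The fact that $x_{k-1}$ is not a solution is also what the two-cycle lemma provides, but the original proof invokes it only on plateaus. Here it comes from the distance inequality, which is needed anyway. Using it once, at the middle step and regardless of function values, replaces the whole case analysis.

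## 5. Unpacking the Guarantee

### 5.1. A Toy Example

The following instance of Example 2 of Gruntkowska et al. (2026) shows that the restriction in Remark 4.2 is necessary.

**Example 1.** Let $d=1$, $\mathbf X=1$ and $t=1$. Set $f(x)=x^2$ for $x\ne3$ and $f(3)=0$. Then $f\in\mathcal F^{\mathrm{BA}}_{\mathbf X}(1)$, and Assumption 3.1 holds only with $x_\star=0$. From $x_0=2$, BPM must move to $x_1=3$, so the distance to $x_\star$ increases.

### 5.2. The Optimal Constant

The strict inequality $f(x_{k+1})<f(x_{k-1})$ also gives the best constant in part (ii).

**Theorem 5.1.** *Theorem 4.1 remains true with $t^2/2$ in place of $t^2/3$ in (ii), and with $2/t^2$ in place of $3/t^2$ in (iii). No constant larger than $1/2$ is valid in (ii), even for $d=2$, $\mathbf X=\mathbf I$ and farthest-point tie-breaking.*

## 6. Summary and Outlook

Finite convergence under Broximal Alignment follows from testing the previous iterate in the current subproblem. The inner product serves only to derive inequality (3) below, so the proof applies in any metric space where the iterates exist and (2) and (3) hold. Our sharpness result concerns a single window of three steps. We do not claim that the resulting constant in the total iteration count is optimal.

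# Appendix

## A. Proof of Theorem 4.1

Write $D(x):=\|x-x_\star\|_{\mathbf X}^2$. Expanding $D(x)=\|(x-u)-(x_\star-u)\|_{\mathbf X}^2$ turns (1) into
$$\|x-u\|_{\mathbf X}^2\le D(x)-D(u)\qquad\text{for all }u\in\operatorname{brox}_f^t(x).\tag{3}$$

**(i)** The minimum of $f$ over a ball equals $f_\star$ exactly when the ball meets $\mathcal X_f$. In particular, all iterates after an optimal one are optimal.

**(ii)** By (i), the balls around $x_0,\dots,x_k$ all miss $\mathcal X_f$, so (3) holds at these points. With (2), this gives $D(x_0)>\dots>D(x_{k+1})$.

Let $k\ge2$. The point $x_{k-1}$ lies in $\mathcal B_{\mathbf X}(x_k,t)$. Since $D(x_{k-1})>D(x_k)$, inequality (3) at $x=x_k$ excludes it from $\operatorname{brox}_f^t(x_k)$. Hence
$$f(x_{k+1})<f(x_{k-1})=\min_{z\in\mathcal B_{\mathbf X}(x_{k-2},t)}f(z),\tag{4}$$
and so $x_{k+1}\notin\mathcal B_{\mathbf X}(x_{k-2},t)$. The triangle and Cauchy–Schwarz inequalities, followed by (3), now give
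$$t^2<\|x_{k+1}-x_{k-2}\|_{\mathbf X}^2\le3\sum_{j=k-2}^{k}\|x_{j+1}-x_j\|_{\mathbf X}^2\le3\big(D(x_{k-2})-D(x_{k+1})\big).$$

**(iii)** Let $m=\lfloor K/3\rfloor$. If $x_K\notin\mathcal X_f$, then by (i), part (ii) applies to every $k<K$. Thus $0<D(x_{3m})\le D(x_0)-mt^2/3$, which means $m<3D(x_0)/t^2$. ∎

## B. Proofs for Section 5

### B.1. Example 1

The function is closed, since it arises from a continuous function by lowering one value, and $\mathcal X_f=\{0,3\}$.

If $[x-1,x+1]$ meets $\mathcal X_f$, then $\operatorname{brox}_f^1(x)\subseteq\mathcal X_f$, so neither assumption can fail at $x$. Otherwise $|x|>1$, and the only broximal point is $u=x-\operatorname{sign}(x)\neq x$. It satisfies $(x-u)(0-u)=1-|x|<0$. Both assumptions therefore hold with $x_\star=0$.

The choice $x_\star=3$ violates (1) at $x=3/2$, $u=1/2$. Finally, $\operatorname{brox}_f^1(2)=\{3\}$. ∎

### B.2. Proof of Theorem 5.1

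**The improved bound.** By (4), some $j\in\{k-1,k\}$ satisfies $f(x_{j+1})<f(x_j)$. As $x_j$ minimizes $f$ over $\mathcal B_{\mathbf X}(x_{j-1},t)$, the point $x_{j+1}$ lies outside this ball. The estimate following (4), applied to two steps, gives
$$t^2<\|x_{j+1}-x_{j-1}\|_{\mathbf X}^2\le2\big(D(x_{j-1})-D(x_{j+1})\big)\le2\big(D(x_{k-2})-D(x_{k+1})\big).$$
Part (iii) follows as before.

**Optimality.** Take $t=1$, an integer $N\ge10$ and $\varepsilon=1/N$. In the Euclidean plane, let
$$p_j=(0,j)\ \ (0\le j\le N),\qquad c=(-\varepsilon,N),\qquad b=\big(\tfrac12,\,N+\varepsilon^2\big),\qquad a=\big(1+4\varepsilon,\,N-\tfrac{\varepsilon}{4}\big).$$
Set $f(p_j)=j$, $f(c)=N$, $f(b)=N+1$, $f(a)=N+2$, and $f=+\infty$ elsewhere. This function is proper and closed, and its only minimizer is $x_\star=p_0=0$. Inequality (1) thus reads $\langle x-u,u\rangle\ge0$.

The unit ball around $a$ meets $\operatorname{dom}f$ in $\{a,b\}$. The unit balls around $b$ and $c$ contain $c$ and $p_N$, but no $p_j$ with $j<N$. The complete list of broximal pairs with $x\neq p_0$ is therefore:

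| $x$ | $u\in\operatorname{brox}_f^1(x)$ | $\langle x-u,u\rangle$ |
|---|---|---|
| $a$ | $b$ | $\varepsilon-\varepsilon^3/4-\varepsilon^4$ |
| $b$ | $c$ | $\varepsilon/2-\varepsilon^2$ |
| $b$ | $p_N$ | $\varepsilon$ |
| $c$ | $c$ or $p_N$ | $0$ |
| $p_j$, $j\ge1$ | $p_{j-1}$ | $j-1$ |

All entries in the last column are nonnegative, and each listed $x$ has a broximal point other than itself. Hence $f\in\mathcal F^{\mathrm{BA}}_{\mathbf I}(1)$.

From $x_0=a$, the farthest-point rule gives $x_1=b$, $x_2=c$ and $x_3=p_N\notin\mathcal X_f$. The decrease over these three steps is
$$D(x_0)-D(x_3)=(1+4\varepsilon)^2-\frac12+\frac{\varepsilon^2}{16},$$
which tends to $1/2$ as $N\to\infty$. ∎
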